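# An Exact Computational Threshold for Performatively Optimal Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In performative reinforcement learning, the environment responds to the deployed policy. Chen and Huang (2025) showed how to reach a performatively optimal (PO) policy when the entropy coefficient $\lambda$ dominates this response. We determine how far that condition can be weakened. For fixed transitions and rewards that are affine in the policy with influence $\theta$, **the boundary of polynomial time is exactly**

$$\frac{\theta}{\lambda(1-\gamma)}=\kappa_c(\gamma):=\sqrt{\frac{(3+\sqrt{9-8\gamma})^3}{32\gamma\,(1+\sqrt{9-8\gamma})}},$$

for every discount factor $\gamma$, unless P = NP. Below this value we give a fully polynomial approximation scheme. Above it, reaching a constant additive accuracy is NP-hard. Hardness holds even when the model is known, there are two actions, and the policy only adds one common number to all rewards. The constant $\kappa_c$ comes from a sharp inequality for occupancy measures, for which binary trees are asymptotically extremal. In the general model of Chen and Huang, with state coverage $D$, we also reduce the required regularization from order $D^{-3}$ to $D^{-1}$ and show that any smaller exponent makes the problem NP-hard.

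## 1 Introduction

A deployed policy often changes the problem it was trained on. For example, a platform that shows more advertisements on average may lose goodwill in every interaction. Mandal et al. (2023) modeled such effects by letting the rewards and transitions of a Markov decision process (MDP) depend on the policy. A *performatively stable* (PS) policy is optimal in the environment it induces. A *performatively optimal* (PO) policy has the highest value once its own effect is counted.

Much of the theory concerns stability (Mandal et al., 2023; Mandal, 2026). For optimality, Basu et al. (2025) analyze a policy gradient method whose guarantee retains an additive error. Chen and Huang (2025) reach arbitrary accuracy. They prove that stationary policies are PO under a *regularizer dominance* condition, and they search for one with a zeroth-order Frank–Wolfe method.

Their condition requires $\lambda$ to exceed the reward sensitivity by a factor at least cubic in the number of states. A better analysis could lower this requirement, and an algorithm that does not rely on stationarity could lower it further. This leaves the following question.

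> **Q:** *How much regularization does an arbitrary polynomial-time algorithm need in order to find a PO policy?*

### 1.1 Our Contributions

We answer the question exactly for affine reward responses, and we find the right power of the coverage in general.

- We find the exact range in which a common reward shift keeps the value concave in the occupancy measure. A binary tree shows that the range ends at $\kappa_c(\gamma)$ (Section 3.1).
- We prove that approximating the PO value is NP-hard at every point beyond $\kappa_c(\gamma)$. On the hard instances, one round of retraining finds the PS policy (Section 3.2).
- We give a matching algorithm for all affine reward responses below $\kappa_c(\gamma)$, including instances with suboptimal stationary policies (Section 4).
- For nonlinear responses in both rewards and transitions, we prove gradient dominance with $D^{-1}$ in place of $D^{-3}$, and show that this exponent is optimal for polynomial-time algorithms (Section 5).

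## 2 Preliminary: Performative Optimality

### 2.1 Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, each of size at least two, and let $\mathcal X=\mathcal S\times\mathcal A$. A policy $\pi\in\Pi$ has rows $\pi_s=\pi(\cdot|s)$. It induces a kernel $p_\pi$ and rewards $r_\pi\in[0,1]^{\mathcal X}$. Given $\gamma\in(0,1)$, $\lambda>0$ and a positive initial distribution $\rho$, its performative value is

$$V(\pi)=\mathbb E_{\pi,p_\pi,\rho}\sum_{t\ge0}\gamma^t\big[r_\pi(s_t,a_t)-\lambda\log\pi(a_t|s_t)\big].$$

A policy is *$\epsilon$-PO* if $V(\pi)\ge\max V-\epsilon$. We write $\|\cdot\|$ for the Euclidean norm and $H$ for Shannon entropy, and we set

$$b=(1-\gamma)\rho,\qquad D=\min_s b(s).$$

This $D$ is the best constant in the coverage assumption of Chen and Huang, which bounds state occupancies from below over all policies and kernels. Indeed, the occupancy of $s$ is at least $b(s)$, with equality for a kernel that never enters $s$.

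### 2.2 The Existing Regularizer Dominance Condition

**Assumption 1** (Chen and Huang, 2025). The maps $\pi\mapsto p_\pi$ and $\pi\mapsto r_\pi$ are $\epsilon_p$- and $\epsilon_r$-Lipschitz in Euclidean norm. Their entries have $S_p$- and $S_r$-Lipschitz gradients, respectively.

We call $V$ *gradient dominant* if every policy $\pi_0$ with positive entries satisfies

$$\max V-V(\pi_0)\le D^{-1}\max_{\pi\in\Pi}\langle\nabla V(\pi_0),\pi-\pi_0\rangle.\tag{1}$$

The policy $\pi_0$ is *stationary* if the right side vanishes. Theorem 1 of Chen and Huang gives (1) under a condition which requires, in particular,

$$\lambda\ge\frac{1}{D^3}\Big(\frac{4\sqrt{|\mathcal A|}\,\epsilon_r}{1-\gamma}+S_r\Big).\tag{2}$$

### 2.3 Affine Reward Responses

**Definition 1.** An instance is *affine* if $p_\pi\equiv p$ and $r_\pi$ is affine in $\pi$. Its *influence* is the least $\theta$ such that

$$|r_{\pi'}(x)-r_\pi(x)|\le\theta\,\mathbb E_{s\sim\rho}\|\pi'_s-\pi_s\|_1\qquad\text{for all }x\in\mathcal X,\ \pi,\pi'\in\Pi.$$

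The class $\mathcal C(\gamma,\kappa)$ consists of the affine instances with discount factor $\gamma$ and $\theta\le\kappa\lambda(1-\gamma)$.

Centering each row of coefficients at its midrange puts an instance of $\mathcal C(\gamma,\kappa)$ in the form

$$r_\pi(x)/\lambda=R(x)+\kappa\sum_s b(s)\langle c_x(s),\pi_s\rangle,\qquad c_x\in[-1,1]^{\mathcal X},$$

where $c_x(s)=c_x(s,\cdot)$. The response is a *common shift* if $c_x$ does not depend on $x$. A common shift never changes which policy is optimal in the induced MDP, so one round of retraining finds the PS policy.

Policies are in bijection with the points of the occupancy polytope

$$\mathcal D=\Big\{d\in\mathbb R_{\ge0}^{\mathcal X}:\ d(s)=b(s)+\gamma\sum_xp(s|x)d(x)\ \text{ for all }s\Big\},$$

where $d(s)=\sum_ad(s,a)$ and $\pi(a|s)=d(s,a)/d(s)$. Put $\mathcal H(d)=\sum_sd(s)H(\pi_s)$ and $c_d=\sum_xd(x)c_x$. Then $(1-\gamma)V(\pi)/\lambda$ equals

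$$\Phi(d)=\langle R,d\rangle+\mathcal H(d)+\kappa\sum_sb(s)\langle c_d(s),\pi_s\rangle.\tag{3}$$

In computational statements, $\gamma$ and $\kappa$ are fixed rationals. All other data are rational and given as input.

## 3 The Threshold and the Lower Bound

### 3.1 Concavity Threshold

Define $\kappa_c=\kappa_c(\gamma)$ by

$$\kappa_c^{-2}=4\gamma\max_{0\le q\le1}\frac{q(1-q)^2}{1-\gamma q}.\tag{4}$$

The maximizer solves $2\gamma q^2-3q+1=0$, so $q=2/(3+\sqrt{9-8\gamma})$ and $\kappa_c^{-2}=8\gamma q^2(1-q)$. This gives the formula in the abstract. We have $\kappa_c>1$, since $1-q\le1-\gamma q$. For example, $\kappa_c(0.5)\approx1.665$ and $\kappa_c(0.9)\approx1.102$.

**Theorem 1 (Concavity Threshold).**

*(a) If $\kappa\le\kappa_c(\gamma)$, then for every common shift in $\mathcal C(\gamma,\kappa)$, $\Phi$ is concave and $V$ is gradient dominant.*

*(b) If $\kappa>\kappa_c(\gamma)$, then some common shift in $\mathcal C(\gamma,\kappa)$ has a nonconcave $\Phi$ and a stationary policy that is not PO.*

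**Intuition for Proving Theorem 1.** A common shift is linear in $\pi$ but not in $d$. It gains positive curvature when the occupancy of a state and the policy at that state move together. Let $q$ be the fraction of a state's occupancy that arrives through transitions. If $q$ is small, the occupancy can hardly move. If $q$ is large, the entropy weight $d(s)$ is much larger than the shift weight $b(s)$. Equation (4) balances these effects, and a deep binary tree attains the balance at every level below the root.

### 3.2 Hardness above the Threshold

When $\mathcal A=\{-1,1\}$, write $m_s=\sum_aa\,\pi(a|s)$ for the mean action at $s$.

**Theorem 2 (Hardness).** *For every $\gamma$ and every $\kappa>\kappa_c(\gamma)$, there are constants $\lambda,\epsilon_0>0$ such that finding an $\epsilon_0$-PO policy in $\mathcal C(\gamma,\kappa)$ is NP-hard. This holds with $\mathcal A=\{-1,1\}$, uniform $\rho$, and*

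$$r_\pi(x)=r(x)+\frac{\theta}{|\mathcal S|}\sum_sm_s,\qquad\theta=\kappa\lambda(1-\gamma).$$

**Remark.** These instances have fixed transitions and a known response with no curvature. The obstruction is therefore computational, and further deployments cannot remove it.

**Intuition for Proving Theorem 2.** Once concavity fails, a suitable base reward gives the tree two distinct optimal occupancies. We place one copy at each vertex of a graph and let adjacent copies leak a little flow into shared states. The optimal value of a shared state is convex in its inflow, which rewards neighbors for choosing different optima. The total value then encodes a maximum cut. Encoding cuts by two-phase gadgets follows Sly (2010).

## 4 A Matching Algorithm

### 4.1 Stationarity Fails before Tractability

For a common shift below the threshold, one concave program finds the optimum. General affine responses need more work.

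For example, let a root with initial mass $\varrho$ have actions $\pm1$ leading to absorbing states $s_\pm$ of equal initial mass. Let $m$ be the mean action at the root. Pay $\frac12\pm\theta\varrho m$ for action $\pm1$ at the root and for every step in $s_\pm$, where $\theta=\kappa\lambda(1-\gamma)\le\frac12$. With uniform play in $s_\pm$,

$$V=\text{const}+\lambda\varrho\big[(\kappa\varrho-\tfrac12)m^2+O(m^4)\big].$$

The uniform policy is stationary, but it is not PO if $\kappa\varrho>1/2$. Hence gradient dominance fails on $\mathcal C(\gamma,\kappa)$ for every $\kappa>1/2$.

### 4.2 Maximizing over Concave Lower Bounds

Fix $\kappa<\kappa_c$ and a rational $\delta\in(0,1-\kappa/\kappa_c]$. Define constants, depending only on $\gamma$ and $\kappa$, by

$$B=\lceil2e^{6\kappa/(1-\gamma)}\rceil,\quad M=\frac{2\kappa^2B}{\delta},\quad\xi=\frac{\delta(1-\gamma)}2,\quad k=\Big\lceil\frac{8M^2}{\xi^2}\Big\rceil.$$

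Lemma 4 in Appendix B computes a positive policy $\bar\pi$ such that every maximizer of $\Phi$ lies in

$$\mathcal D_B=\{d\in\mathcal D:d(s,a)\le B\bar\pi(a|s)d(s)\text{ for all }s,a\}.$$

Equip $\mathbb R^{\mathcal X}$ with the inner product $\langle f,g\rangle_*=\sum_{s,a}\rho(s)\bar\pi(a|s)f(s,a)g(s,a)$, and extend it to direct sums and tensor products. Put $T_x=(c_x,c_x\otimes c_x)$ and $T_d=\sum_xd(x)T_x$. For $X=(x_1,\dots,x_k)\in\mathcal X^k$ and $z\in\mathbb R^k$, define

$$T_X=\frac1k\sum_{i=1}^kT_{x_i},\qquad L_Xd=\big(\langle c_{x_i},c_d\rangle_*\big)_{i\le k},$$

$$\Phi_{X,z}(d)=\Phi(d)-M\big(\|T_d-T_X\|_*^2-2/k\big)_+-\|L_Xd-z\|^2.\tag{5}$$

**Algorithm 1.**

1. Compute $\bar\pi$. Set $\epsilon'=(1-\gamma)\epsilon/\lambda$ and $n_0=\lceil\sqrt{k/\epsilon'}\rceil$.
2. For every $X\in\mathcal X^k$ and $z\in n_0^{-1}\mathbb Z^k\cap[-1,1]^k$, maximize $\Phi_{X,z}$ on $\mathcal D_B$ to accuracy $\epsilon'/4$.
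3. Evaluate $\Phi$ at each result to accuracy $\epsilon'/4$, and output the policy of the best one.

**Theorem 3 (Tractability).** *For every $\gamma$ and every $\kappa<\kappa_c(\gamma)$, each $\Phi_{X,z}$ is concave on $\mathcal D_B$. Algorithm 1 returns an $\epsilon$-PO policy for any instance of $\mathcal C(\gamma,\kappa)$, in time polynomial in the input length and $\lceil\lambda/\epsilon\rceil$.*

**Intuition for Proving Theorem 3.** Compared with a common shift, the only new curvature comes from the movement of $c_d$. Near a given occupancy, only a bounded number of directions move $c_d$ enough to matter, and $k$ sampled rows detect them. The second penalty in (5) controls these directions. The first penalty takes over wherever the sample is unrepresentative.

**Comparison with Existing Works.** An affine instance satisfies $\theta/(1-\gamma)\le\epsilon_r/(\sqrt2D)$. Condition (2) therefore confines it to

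$$\frac{\theta}{\lambda(1-\gamma)}\le\frac{(1-\gamma)D^2}{8}\le\frac{(1-\gamma)^3}{8|\mathcal S|^2}.$$

Theorems 2 and 3 place the true boundary at $\kappa_c(\gamma)>1$, for any number of states and actions.

## 5 The Optimal Power of the Coverage

We return to Assumption 1, where rewards and transitions may both respond nonlinearly. Put $U=(1+\lambda\log|\mathcal A|)/(1-\gamma)$ and

$$\bar\epsilon=\epsilon_r+\gamma\sqrt{|\mathcal S|}\,U\epsilon_p,\qquad\bar S=S_r+\gamma|\mathcal S|\,US_p.$$

**Theorem 4.**

*(a) Under Assumption 1, $V$ is gradient dominant whenever $\lambda\ge(3\bar\epsilon+\bar S/2)/D$.*

*(b) Fix $\gamma$ and $\alpha\in(0,1)$. Unless P = NP, no algorithm finds an $\epsilon$-PO policy on all affine instances with $\lambda\ge\epsilon_r/D^{\alpha}$ in time polynomial in the input length, $1/D$ and $1/\epsilon$.*

**Remark.** With fixed transitions, part (a) replaces (2) by $\lambda\ge(3\epsilon_r+S_r/2)/D$. Part (b) rules out a smaller exponent for every efficient method, whether or not it uses gradients.

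## 6 Conclusion

For affine reward responses, performative optimality passes from polynomial time to NP-hardness at $\kappa_c(\gamma)$, the point where a common reward shift can first destroy concavity. The degree of the polynomial in Theorem 3 is large and grows near the threshold, so Algorithm 1 serves to locate the boundary and is not meant for practical use. The lower bounds extend to any model containing affine rewards. The exact constant for responsive transitions remains open.

# Appendix

## A Related Works

**Performative prediction.** Miller et al. (2021) identify a sharp sensitivity threshold for convexity of the performative risk. Hardt et al. (2016) prove NP-hardness for strategic classification. Anagnostides et al. (2026) establish a transition to PPAD-hardness for performative *stability*. Our transition concerns optimality, occurs while stability is trivial, and is caused by the flow constraints of the MDP.

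**Several discount factors.** A common shift amounts to an extra reward for the first action of an episode. It thus mixes the discount factors $\gamma$ and $0$. Feinberg and Shwartz (1994) study such weighted criteria, and Feinberg (2000) proves NP-hardness for a constrained version over time-independent policies. Neither work treats entropy regularization.

**Techniques.** Concavity of $\mathcal H$ and its Bregman identity appear in Neu et al. (2017). Chen and Huang (2025) use occupancy interpolation for performative values. The hard-core model is the classical example of a computational threshold determined by a tree (Weitz, 2006; Sly, 2010). Algorithm 1 draws on Maurey's sampling argument, as used by Barman (2015), and on gridding a few nonconcave directions (Vavasis, 1992). Appendix F starts from a performance difference identity of the kind used by Basu et al. (2025).

## B Supporting Lemmas

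We use three published facts.

**Fact 1** (Berman and Karpinski, 1999; Alimonti and Kann, 2000). For some $\zeta>0$, it is NP-hard to estimate within $\zeta n$ the maximum cut of an $n$-vertex graph of maximum degree three.

**Fact 2** (ellipsoid method; Grötschel et al., 1988, Chapter 4). Suppose a concave function on a rational polytope is at most exponential in the input length in absolute value, and can be evaluated at rational points to any number of bits in polynomial time. Then it can be maximized within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

**Fact 3** (Geist et al., 2019). The unique maximizer of $\langle R,d\rangle+\mathcal H(d)$ on $\mathcal D$ has policy $\pi_R(a|s)\propto e^{Q_R(s,a)}$. Here $Q_R$ is the fixed point of the map $Q\mapsto R+\gamma\sum_sp(s|\cdot)\log\sum_ae^{Q(s,a)}$, which is a $\gamma$-contraction in the maximum norm.

### B.1 An Inequality for Occupancy Flows

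Fix $d\in\mathcal D$ with positive entries and a feasible direction $\dot d$, meaning that $\dot d(s)=\gamma\sum_xp(s|x)\dot d(x)$. Dots denote derivatives along $d+t\dot d$ at $t=0$. Define

$$u(s)=\frac{\dot d(s)}{d(s)},\quad\sigma(s,a)=\frac{\dot d(s,a)}{d(s,a)}-u(s),\quad I=\sum_xd(x)\sigma(x)^2,\quad\chi=\sum_x\frac{\dot d(x)^2}{d(x)}.$$

Since $\sum_a\pi(a|s)\sigma(s,a)=0$, we have $\chi=I+\sum_sd(s)u(s)^2$. Differentiating $d(s)\pi(a|s)=d(s,a)$ and $\mathcal H=\sum_sd(s)\log d(s)-\sum_xd(x)\log d(x)$ gives

$$\dot\pi(a|s)=\pi(a|s)\sigma(s,a),\qquad\ddot\pi_s=-2u(s)\dot\pi_s,\qquad\ddot{\mathcal H}=-I.\tag{6}$$

**Lemma 1.** *We have $(1-\gamma)\chi\le I$. Moreover, for each $c\in[-1,1]^{\mathcal X}$, the function $\Psi=\mathcal H+\kappa\sum_sb(s)\langle c(s),\pi_s\rangle$ satisfies*

$$\ddot\Psi\le-(1-\kappa/\kappa_c)I.$$

*In particular, $\Psi$ is concave on $\mathcal D$ if $\kappa\le\kappa_c$.*

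*Proof.* Let $q(s)=1-b(s)/d(s)$, so that $q(s)d(s)=\gamma\sum_xp(s|x)d(x)$. If $q(s)=0$, no transition enters $s$ and $u(s)=0$. We omit such states from sums involving $u$. By Cauchy–Schwarz,

$$\dot d(s)^2\le q(s)d(s)\cdot\gamma\sum_xp(s|x)\frac{\dot d(x)^2}{d(x)}.$$

Divide by $q(s)d(s)$ and sum over $s$. The right side becomes $\gamma\chi$, so

$$\sum_sd(s)u(s)^2\Big(\frac1{q(s)}-\gamma\Big)\le\gamma I.\tag{7}$$

As $q(s)\le1$, this gives $(1-\gamma)(\chi-I)\le\gamma I$, which is the first claim.

By (4), $(1-q)^2\le(1/q-\gamma)/(4\gamma\kappa_c^2)$ for $q\in(0,1]$. Hence (7) yields

$$\sum_s\frac{b(s)^2u(s)^2}{d(s)}=\sum_sd(s)(1-q(s))^2u(s)^2\le\frac I{4\kappa_c^2}.$$

Also $\sum_sd(s)\|\dot\pi_s\|_1^2\le I$, by (6) and Jensen's inequality. Cauchy–Schwarz now gives

$$\ddot\Psi\le-I+2\kappa\sum_sb(s)|u(s)|\,\|\dot\pi_s\|_1\le-I+\kappa I/\kappa_c.$$

Positive occupancies form a dense convex subset of $\mathcal D$, so concavity extends to $\mathcal D$ by continuity. ∎

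**Lemma 2.** *Let $d_0,d_1$ be the occupancies of $\pi_0,\pi_1$ under one kernel, with $\pi_0$ positive. Put $\Delta=\pi_1-\pi_0$ and $K=\sum_sd_1(s)\,\mathrm{KL}(\pi_{1,s}\|\pi_{0,s})$. Then*

$$\sum_sb(s)\Big|\frac{d_1(s)}{d_0(s)}-1\Big|\,\|\Delta_s\|_1\le\frac K{\kappa_c},\qquad\|d_1-d_0\|_1^2\le\frac{2K}{1-\gamma}.$$

*Proof.* Expand to first order at $d_0$ in the direction $d_1-d_0$. Since $\nabla\mathcal H(d_0)=-\log\pi_0$, the Taylor remainder of $\mathcal H$ at $d_1$ is $-K$. Direct differentiation gives

$$\dot\pi_s=\frac{d_1(s)}{d_0(s)}\Delta_s,\tag{8}$$

so the remainder of $\pi_s$ is $(1-d_1(s)/d_0(s))\Delta_s$. Let $c(s)$ be its entrywise sign and take $\kappa=\kappa_c$. The remainder of the concave function $\Psi$ is nonpositive, which is the first inequality.

Along the segment, $-\ddot{\mathcal H}=I\ge(1-\gamma)\chi\ge(1-\gamma)\|d_1-d_0\|_1^2$. Integrating twice gives the second. ∎

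### B.2 Two Optima from Nonconcavity

**Lemma 3.** *If a continuous function $\Psi$ on a polytope is not concave, then $\Psi+\langle R,\cdot\rangle$ has at least two maximizers for some $R$.*

*Proof.* Let $\hat\Psi$ be the concave envelope. Some relative interior point $d$ has $\hat\Psi(d)>\Psi(d)$, since otherwise $\Psi$ would be concave by continuity. By compactness and Carathéodory's theorem, $d=\sum_it_id_i$ and $\hat\Psi(d)=\sum_it_i\Psi(d_i)$ for finitely many points $d_i$ and positive weights summing to one. At least two of the $d_i$ differ.

Let $-R$ be a supergradient of $\hat\Psi$ at $d$. Then $\Psi+\langle R,\cdot\rangle\le\hat\Psi(d)+\langle R,d\rangle$ everywhere. Equality holds on average over the $d_i$, and hence at each of them. ∎

### B.3 Policy Upper Bound

**Lemma 4.** *For an instance of $\mathcal C(\gamma,\kappa)$, one can compute in polynomial time a positive rational policy $\bar\pi$ such that every PO policy satisfies $\pi^*\le B\bar\pi$ entrywise.*

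*Proof.* Let $P(d)$ be the last term of (3). It is smooth near $\mathcal D$, and

$$\frac{\partial P}{\partial d(s,a)}=\kappa\sum_{s'}b(s')\langle c_{(s,a)}(s'),\pi_{s'}\rangle+\kappa\frac{b(s)}{d(s)}\big[c_d(s,a)-\langle c_d(s),\pi_s\rangle\big].$$

Thus $\|\nabla P\|_\infty\le3\kappa$. Let $d^*$ maximize $\Phi$, and put $R'=R+\nabla P(d^*)$. Then $d^*$ also maximizes the concave function $\langle R',\cdot\rangle+\mathcal H$. Otherwise, a step of size $t$ toward a better point would increase $\Phi$ by at least a positive multiple of $t$, up to an $O(t^2)$ error.

Fact 3 gives $\pi^*=\pi_{R'}$ and $\|Q_{R'}-Q_R\|_\infty\le3\kappa/(1-\gamma)$. Hence $\pi^*\le e^{6\kappa/(1-\gamma)}\pi_R$. By value iteration, compute a rational policy within $1/|\mathcal A|$ of $\pi_R$ in each entry. Its average $\bar\pi$ with the uniform policy is positive and satisfies $\bar\pi\ge\pi_R/2$. ∎

## C Proof of Theorem 1

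**Part (a).** Concavity follows from Lemma 1. Together with (8), it gives, for positive $\pi_0$ and any $\pi_1$,

$$V(\pi_1)-V(\pi_0)\le\sum_s\frac{d_1(s)}{d_0(s)}\langle\nabla_sV(\pi_0),\pi_{1,s}-\pi_{0,s}\rangle.\tag{9}$$

Replace each inner product by its maximum over the row $\pi_{1,s}$, which is nonnegative. Then use $d_1(s)/d_0(s)\le1/D$ to obtain (1).

**Part (b).** Take $\mathcal A=\{-1,1\}$ and $c(s,a)=a$, so that

$$\Psi(d)=\mathcal H(d)+\kappa\sum_sb(s)m_s.$$

Scaling $b$ scales $\mathcal D$ and $\Psi$ by the same factor, so we may use an unnormalized $b$. By (4), there is a rational $q\in(0,1)$ such that

$$2\kappa(1-q)>h,\qquad\text{where }h=\sqrt{1/(\gamma q)-1}>0.$$

*The tree.* Take a binary tree with levels $0,\dots,n$, in which action $a$ moves from $s$ to its child $s_a$. Leaves lead to an absorbing sink. Set $b=1$ at the root and the sink, and $b=(1-q)(\gamma/(2q))^\ell$ at each node of level $\ell\ge1$. Under the uniform policy, a node of level $\ell$ has occupancy $d(s)=(\gamma/(2q))^\ell$.

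*The direction.* Set $u=0$ and $g=1$ at the root, and define recursively

$$u(s_a)=q\,[u(s)+a\,g(s)],\qquad g(s_a)=-h\,u(s_a).$$

At the sink, set $g=0$ and let its flow equation determine $u$. Put $\dot d(s,a)=\frac12d(s)[u(s)+a\,g(s)]$. This direction is feasible because $q\,d(s_a)=\gamma d(s)/2$. It has $\sigma(s,a)=a\,g(s)$ and $\dot m_s=g(s)$.

*The curvature.* Let $e_\ell$ be the sum of $d(s)u(s)^2$ over level $\ell$. Then $e_1=\gamma q$, and $e_{\ell+1}=\gamma q(1+h^2)e_\ell=e_\ell$ for $\ell\ge1$. By (6),

$$\ddot\Psi=-\sum_sd(s)g(s)^2-2\kappa\sum_sb(s)u(s)g(s)=-1+n\gamma q\,h\,[2\kappa(1-q)-h].$$

This is positive for large $n$, so $\Psi$ is not concave. With $R=-\nabla\Psi(d)$, the uniform policy is stationary but not PO. Taking $\lambda$ small and adding $1/2$ to all rewards puts them in $[0,1]$. ∎

**Uniform initial distribution.** If $\gamma$ is rational, scale $b$ to be integral. Replace each state $s$ by $b(s)$ copies with $b=1$, and spread each transition into $s$ evenly over its copies. Spreading occupancies in the same way is an affine injection that preserves $\Psi$. Thus $\Psi$ is also nonconcave on an MDP with rational transitions and $b\equiv1$.

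## D Proof of Theorem 2

We rescale occupancies so that $b\equiv1$. Consider an instance with $N$ states, uniform $\rho$, and rewards $\frac12+\lambda R(x)+\frac\theta N\sum_sm_s$. Its value is

$$V=\frac1{2(1-\gamma)}+\frac\lambda NF(d),\qquad F(d)=\langle R,d\rangle+\mathcal H(d)+\kappa\sum_sm_s.\tag{10}$$

**Step 1: a gadget with two optima.** By continuity of $\kappa_c$, choose a rational $\gamma'\in(0,\gamma)$ with $\kappa>\kappa_c(\gamma')$. Appendix C and Lemma 3 give a fixed MDP with discount factor $\gamma'$ and $b\equiv1$ whose objective $f$, of the form $F$ in (10), has at least two maximizers. Let $\mathcal D'$ be its polytope, $f^*$ the maximum, and $Z$ the compact set of maximizers.

Choose a pair $x_0$ such that $y(d)=d(x_0)$ is not constant on $Z$. Let $y_-<y_+$ be its extreme values on $Z$. Every point of $\mathcal D'$ has the same total mass, which we call $W$.

**Step 2: the instance.** Take a graph with $n$ vertices, edge set $E$, maximum degree three and maximum cut $\mathrm{MC}$. Create one gadget per vertex, two states $s_{ij},s_{ji}$ per edge $\{i,j\}$, and one absorbing state $o$. Thus $N=O(n)$.

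Let $0<\tau\le(\gamma-\gamma')/3$. From a pair $x$ in gadget $i$, move as follows.

- With probability $\gamma'/\gamma$, follow the gadget's kernel.
- For each neighbor $j$, with probability $\tau/\gamma$, move to $s_{ij}$ if $x=x_0$ and to $s_{ji}$ otherwise.
- With the remaining probability, move to $o$.

Both actions at every $s_{ij}$ lead to $o$. The gadget occupancies $d_1,\dots,d_n$ range independently over $\mathcal D'$, and gadget $i$ contributes $f(d_i)$ to $F$. Writing $y_i=y(d_i)$ and $w_\tau=1+\tau W$, the occupancy of $s_{ij}$ is

$$1+\tau y_i+\tau(W-y_j)=w_\tau+\tau(y_i-y_j).$$

**Step 3: the interaction.** Actions at $s_{ij}$ and $o$ affect no state occupancy, so they can be optimized separately. At such a state $s$, with occupancy $w$,

$$\max_{\pi_s}\,[wH(\pi_s)+\kappa m_s]=\psi(w):=w\log\big(2\cosh(\kappa/w)\big).$$

Put $\beta=\psi''(1)=\kappa^2/\cosh^2\kappa>0$. Give both actions at $o$ the reward $R=-\log2$, so that its optimal contribution lies in $[0,\kappa]$. Give both actions at $s_{ij}$ the reward $R=-\psi'(w_\tau)$. By Taylor's theorem, the optimal contribution of $s_{ij}$ is

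$$a_\tau+\tfrac12\beta\tau^2(y_i-y_j)^2+O(\tau^3),\qquad a_\tau=\psi(w_\tau)-w_\tau\psi'(w_\tau).$$

Consequently, with implicit constants depending only on $\gamma$ and $\kappa$,

$$\max F=nf^*+2|E|a_\tau+\Gamma+O(n\tau^3+1),\tag{11}$$

$$\Gamma=\max_{d_1,\dots,d_n}\Big\{\beta\tau^2\sum_{\{i,j\}\in E}(y_i-y_j)^2-\sum_i\big(f^*-f(d_i)\big)\Big\}.$$

**Step 4: recovering the cut.** Let $J=\beta(y_+-y_-)^2$. Choosing $d_i\in Z$ with $y_i\in\{y_-,y_+\}$ according to a maximum cut shows that $\Gamma\ge J\tau^2\mathrm{MC}$.

For the converse, let $\bar y(d)$ be the point of $[y_-,y_+]$ nearest to $y(d)$, and put $\bar y_i=\bar y(d_i)$. All these numbers lie in $[0,W]$, so

$$(y_i-y_j)^2\le(\bar y_i-\bar y_j)^2+2W\big(|y_i-\bar y_i|+|y_j-\bar y_j|\big).$$

A convex function on a cube is maximized at a vertex, so $\sum_E(\bar y_i-\bar y_j)^2\le(y_+-y_-)^2\mathrm{MC}$. Since degrees are at most three, $\Gamma\le J\tau^2\mathrm{MC}+n\tau^2\omega(\tau)$, where

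$$\omega(\tau)=\max_{d\in\mathcal D'}\big\{6W\beta\,|y(d)-\bar y(d)|-\tau^{-2}(f^*-f(d))\big\}\ge0.$$

A maximizer $d_\tau$ here satisfies $f^*-f(d_\tau)\le6W^2\beta\tau^2$. As $\tau\to0$, all its limit points therefore lie in $Z$, where $y=\bar y$. Hence $\omega(\tau)\to0$. By (11),

$$\Big|\frac{\max F-nf^*-2|E|a_\tau}{J\tau^2}-\mathrm{MC}\Big|\le n\Big(\frac{\omega(\tau)}J+O(\tau)\Big)+O(\tau^{-2}).$$

Fix a rational $\tau$, independent of the graph, so that the right side is at most $\zeta n/4$ for all large $n$.

**Step 5: precision.** The instance uses a fixed finite set of values of $R$, and its total occupancy is $O(n)$. Rounding these values to fixed, sufficiently close rationals changes $F$ by at most $J\tau^2\zeta n/4$. Choose a rational constant $\lambda$ small enough that all rewards lie in $[0,1]$ and $\theta\le1/2$. Then choose a constant $\epsilon_0>0$ with $N\epsilon_0/\lambda\le J\tau^2\zeta n/4$.

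By (10), an $\epsilon_0$-PO policy attains $\max F$ within $J\tau^2\zeta n/4$. Evaluate its value to a sufficiently small constant precision, and use fixed rational approximations of $f^*$, $a_\tau$ and $J$. This estimates $\mathrm{MC}$ within $\zeta n$ in polynomial time, so Fact 1 completes the proof. ∎

## E Proof of Theorem 3

**Step 1: curvature of $\Phi$.** Fix a positive $d\in\mathcal D_B$ and a feasible direction $\dot d$. Put $v=\sum_x\dot d(x)c_x$. Differentiate (3) twice, and apply Lemma 1 with $c$ equal to the current value $c_d\in[-1,1]^{\mathcal X}$. This gives

$$\ddot\Phi\le-\delta I+2\kappa\sum_{s,a}b(s)\pi(a|s)v(s,a)\sigma(s,a).$$

We have $b(s)\pi(a|s)\le B\rho(s)\bar\pi(a|s)$ and $b(s)\pi(a|s)\le d(s,a)$. By Cauchy–Schwarz, the last term is at most

$$2\kappa\sqrt{BI}\,\|v\|_*\le\delta I/2+M\|v\|_*^2.$$

Using $I\ge(1-\gamma)\chi$, we obtain

$$\ddot\Phi\le-\xi\chi+M\|v\|_*^2.\tag{12}$$

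**Step 2: concavity of $\Phi_{X,z}$.** Both penalties in (5) are convex. We show that one of them always absorbs the right side of (12).

(Case I) Suppose $\|T_d-T_X\|_*^2>2/k$. The first penalty has second derivative $2M\|\sum_x\dot d(x)T_x\|_*^2\ge2M\|v\|_*^2$, which suffices.

(Case II) Suppose $\|T_d-T_X\|_*^2\le2/k$. Pairing $T_d-T_X$ with $(0,v\otimes v)$ gives

$$\sum_xd(x)\langle c_x,v\rangle_*^2\le\frac1k\|L_X\dot d\|^2+\sqrt{2/k}\,\|v\|_*^2.$$

Since $\|v\|_*^2=\sum_x\dot d(x)\langle c_x,v\rangle_*$, Cauchy–Schwarz yields

$$\|v\|_*^4\le\chi\Big(\frac1k\|L_X\dot d\|^2+\sqrt{2/k}\,\|v\|_*^2\Big).$$

We may assume that the right side of (12) is positive, so $\chi<(M/\xi)\|v\|_*^2$. As $(M/\xi)\sqrt{2/k}\le1/2$, it follows that

$$\ddot\Phi\le M\|v\|_*^2\le\frac{2M^2}{\xi k}\|L_X\dot d\|^2\le\frac\xi4\|L_X\dot d\|^2.$$

The second penalty has second derivative $2\|L_X\dot d\|^2$, which suffices.

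Along any line, the first penalty has at most two kinks, and both are convex. Hence $\Phi_{X,z}$ is concave on the positive points of $\mathcal D_B$. These points are dense, because $\mathcal D_B$ contains the occupancy of $\bar\pi$. Continuity gives concavity on all of $\mathcal D_B$.

**Step 3: accuracy and running time.** Let $d^*$ maximize $\Phi$. By Lemma 4, $d^*\in\mathcal D_B$. Draw $x_1,\dots,x_k$ independently from $d^*$. Since $\|c_x\|_*\le1$, we have $\|T_x\|_*^2\le2$ and

$$\mathbb E\|T_{d^*}-T_X\|_*^2\le2/k.$$

For some $X$, the first penalty therefore vanishes at $d^*$. Also $L_Xd^*\in[-1,1]^k$, so some grid point $z$ has $\|L_Xd^*-z\|^2\le k/(4n_0^2)\le\epsilon'/4$.

Since $\Phi\ge\Phi_{X,z}$ everywhere, the point computed for this pair has value at least $\Phi(d^*)-\epsilon'/2$. The final selection loses at most $\epsilon'/2$, so the output is $\epsilon$-PO. There are $|\mathcal X|^k(2n_0+1)^k$ programs with $k$ constant, and Fact 2 solves each in polynomial time. ∎

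## F Proof of Theorem 4

**Part (a).** Fix a positive $\pi_0$ and any $\pi_1$. Let $d_i$ be the occupancy of $\pi_i$ under its own kernel $p_{\pi_i}$. Define $\Delta$ and $K$ as in Lemma 2. Each $\Delta_s$ sums to zero, so Pinsker's inequality gives

$$\|\Delta_s\|\le\|\Delta_s\|_1/\sqrt2,\qquad\|\Delta\|^2\le K/D.\tag{13}$$

Let $v_0\in[0,U]^{\mathcal S}$ be the regularized state value of $\pi_0$ in its own environment. Define

$$g_\pi(x)=r_\pi(x)+\gamma\langle p_\pi(\cdot|x),v_0\rangle,\qquad Y(s,a)=g_{\pi_0}(s,a)-\lambda\log\pi_0(a|s)-v_0(s).$$

Each $g_\pi(x)$ is $\bar\epsilon$-Lipschitz in $\pi$ and has an $\bar S$-Lipschitz gradient. The Bellman equation gives $\langle Y_s,\pi_{0,s}\rangle=0$. Substituting the flow equation of $d_1$ into $(1-\gamma)V(\pi_0)=\langle b,v_0\rangle$ yields

$$(1-\gamma)[V(\pi_1)-V(\pi_0)]=\sum_sd_1(s)\langle Y_s,\Delta_s\rangle-\lambda K+\langle d_1,g_{\pi_1}-g_{\pi_0}\rangle.$$

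Let $G$ be the gradient of $\pi\mapsto\langle d_0,g_\pi\rangle$ at $\pi_0$ within the affine hull of $\Pi$, so $\|G\|\le\bar\epsilon$. Differentiating the identity at $\pi_1=\pi_0$ shows that $(1-\gamma)\nabla_sV(\pi_0)=d_0(s)Y_s+G_s$ on vectors summing to zero. Therefore the left side of (9) minus its right side equals $(E_1+E_2+E_3-\lambda K)/(1-\gamma)$, where

$$E_1=\sum_s\Big(1-\frac{d_1(s)}{d_0(s)}\Big)\langle G_s,\Delta_s\rangle,\qquad E_2=\langle d_1-d_0,g_{\pi_1}-g_{\pi_0}\rangle,$$

$$E_3=\langle d_0,g_{\pi_1}-g_{\pi_0}\rangle-\langle G,\Delta\rangle\le\frac{\bar SK}{2D}.$$

To bound $E_1$ and $E_2$, let $\tilde d$ be the occupancy of $\pi_0$ under $p_{\pi_1}$, and put $\eta=\gamma\epsilon_p/D$. Let $P_i$ be the state transition matrix of $\pi_0$ under $p_{\pi_i}$. The state occupancies satisfy

$$\tilde d-d_0=(\mathrm{Id}-\gamma P_0^\top)^{-1}\gamma(P_1-P_0)^\top\tilde d,\qquad d_0=(\mathrm{Id}-\gamma P_0^\top)^{-1}b.$$

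The inverse has nonnegative entries, and $|\gamma(P_1-P_0)^\top\tilde d|\le\eta\|\Delta\|\,b$ entrywise. Hence $|\tilde d-d_0|\le\eta\|\Delta\|\,d_0$ entrywise. The same bound holds for state-action occupancies, since both use $\pi_0$.

The hypothesis and $U\ge\lambda\log2$ give $\eta\sqrt{|\mathcal S|}\le1/(3\log2)<1/2$. Since $|\mathcal S|\ge2$ and $\|\Delta\|\le\sqrt{2|\mathcal S|}$, we get $\eta\le1/\sqrt8$ and $\eta\|\Delta\|\le1/\sqrt2$. Thus

$$\Big|\frac{d_1(s)}{d_0(s)}-1\Big|\le\Big(1+\frac1{\sqrt2}\Big)\Big|\frac{d_1(s)}{\tilde d(s)}-1\Big|+\eta\|\Delta\|.$$

Apply Lemma 2 to $\tilde d$ and $d_1$, which share a kernel. With (13), $\kappa_c>1$ and $D\le(1-\gamma)/2$, it gives

$$E_1\le\Big(\frac1{\sqrt2}+\frac12+\eta\Big)\frac{\bar\epsilon K}D,\qquad E_2\le\bar\epsilon\|\Delta\|\Big(\sqrt{\frac{2K}{1-\gamma}}+\eta\|\Delta\|\Big)\le(1+\eta)\frac{\bar\epsilon K}D.$$

The two coefficients sum to at most $3/2+\sqrt2<3$. Hence $E_1+E_2+E_3\le\lambda K$, so (9) holds. Inequality (1) follows as in Appendix C.

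**Part (b).** Take an $N$-state instance from Appendix D, for a fixed $\kappa>\kappa_c$, with value $V_{\rm old}$. Put $\nu=N^{-\lceil1/(1-\alpha)\rceil}\le1/2$, and let $\bar m=N^{-1}\sum_sm_s$ be the average over its states.

Give each old state initial mass $\nu/N$, and remove the shift from its rewards. Add an isolated absorbing state $o'$ with initial mass $1-\nu$, where both actions earn $\frac12+\frac\nu{1-\nu}\theta\bar m$. All rewards remain in $[0,1]$, and

$$V_{\rm new}=\nu V_{\rm old}+\frac{1-\nu}{1-\gamma}\Big(\frac12+\lambda H(\pi_{o'})\Big).$$

A $\nu\epsilon_0$-PO policy for the new instance therefore restricts to an $\epsilon_0$-PO policy for the old one.

The new instance has $D=(1-\gamma)\nu/N$. Only two rewards respond to the policy, and $\bar m$ is $\sqrt{2/N}$-Lipschitz. Thus

$$\epsilon_r\le\frac{4\nu\theta}{\sqrt N}=4\kappa\lambda D\sqrt N.$$

For large $N$ we have $D^{\alpha-1}\ge N\ge4\kappa\sqrt N$, so $\lambda\ge\epsilon_r/D^\alpha$. Both $1/D$ and $1/(\nu\epsilon_0)$ are polynomial in $N$. An algorithm with the stated running time would therefore solve the NP-hard problem of Theorem 2 in polynomial time. ∎
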